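# Faster than Root-$n$ Estimation of Factor Loadings for High-dimensional Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a factor model for $p$ functional time series of length $n$, with factor strength $p^{1-\delta}$, the known convergence rate for the loading space is $p^{\delta}n^{-1/2}+p^{\delta-1}$. For vector time series with weakly cross-correlated noise, the first term has been lowered to $p^{\delta/2}n^{-1/2}$. Neither rate benefits from the observations being curves. We propose an estimator that whitens the curves, learns instruments from their past and selects its own resolution, and we prove an oracle inequality for it. Suppose that the factor-to-noise variance ratio at frequency $j$ decays like $j^{-\theta}$. For white noise with arbitrary cross-sectional covariance and $\theta<1/2$, the error is of order $(p^{\delta}n^{-1/2})^{2/(1+2\theta)}$. Under weak cross-correlation and $\delta<1$, it is polynomially smaller than $p^{\delta/2}n^{-1/2}$ for every $\theta<1$. For Gaussian models and every $\theta>0$, we determine the minimax rate as a function of the factor strength and of the cross-sectional and serial dependence of the noise.

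*Keywords:* Functional time series; Instrumental variables; Minimax rate; Weak factors; Whitening.

## 1 Introduction

A functional time series records one curve per period. Large panels of such series arise, for instance, as intraday price paths of many assets or mortality curves of many regions. To reduce their dimension, Guo et al. (2026) introduced the model

$$Y_t(\cdot)=AX_t(\cdot)+\varepsilon_t(\cdot),\qquad t=1,\dots,n.\tag{1}$$

Here $Y_t$ is a $p$-vector of curves on a compact interval $\mathcal U$, $X_t$ is an $r$-vector of latent curves, and the squared singular values of the $p\times r$ matrix $A$ are of order $\lambda=p^{1-\delta}$, with $\delta\in[0,1]$. Their main result, Theorem 1, states that if $p^\delta n^{-1/2}\to0$, the column space $\mathcal C(A)$ is estimated with error

$$O_P(p^{\delta}n^{-1/2}+p^{\delta-1}).\tag{2}$$

The second term comes from serial correlation in $\varepsilon_t$ and is absent for white noise. The cross-sectional correlation of $\varepsilon_t$ is unrestricted.

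The first term in (2) is the rate of Lam et al. (2011) for vector time series. When the noise covariance has bounded norm, the vector theory now reaches $p^{\delta/2}n^{-1/2}$; see Qiao et al. (2025) for autocovariance methods, and Bai and Ng (2023) and Lyu and Yuan (2025) for principal components. Zhao and Chen (2026) combine lag zero with positive lags. For model (1), Li et al. (2023) treat pervasive factors and sparse noise covariance by a covariance-based method.

The closest work to ours is on tensor time series. Chen et al. (2022) and Han et al. (2024) show that the other modes of a tensor can speed up the estimation of one loading space, and the latter paper proves lower bounds. They bound serially independent Gaussian noise by one variance level in all directions, and their gains come from a signal that grows with the other modes. A curve has bounded total variance however many coefficients are kept, so those bounds show no such gain for (1).

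In this paper we show that a gain is nevertheless available. High-frequency coefficients of the factors are small, but so are those of the noise, and only the ratio matters. Let this ratio be of order $j^{-\theta}$ at frequency $j$. Let $\kappa\in[1,p]$ and $\omega\in[0,\kappa]$ measure the cross-sectional and serial dependence of the noise, with $\kappa=p$ imposing no restriction and $\omega=0$ corresponding to white noise. Put

$$\lambda_j=\lambda j^{-\theta},\quad \rho_j=\frac{\lambda_j}{\kappa+\lambda_j},\quad L_d=\sum_{j\le d}\lambda_j\rho_j,\quad v_d=\Big(\frac{p}{nL_d}\Big)^{1/2},\quad d_*=\max\{d:d\le n\rho_d^2\}.\tag{3}$$

Under the conditions of Section 3, our estimator attains

$$\min_{1\le d\le d_*}\big(v_d+\omega/\lambda_d\big).\tag{4}$$

The rate (2) is the term $d=1$ with $\kappa=p$ and $\omega=1$. Table 1 evaluates (4) for white noise.

**Table 1.** Order of (4) when $\omega=0$.

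| | Arbitrary cross-correlation ($\kappa=p$) | Weak cross-correlation ($\kappa=1$) |
|---|---|---|
| Earlier rate | $p^\delta n^{-1/2}$ | $p^{\delta/2}n^{-1/2}$ |
| $0\le\theta<1/2$ | $(p^\delta n^{-1/2})^{2/(1+2\theta)}$ | $p^{\delta/2}n^{\theta/2-1}+p^{1/2}(n\lambda^2)^{-1/(1+2\theta)}$ |
| $1/2<\theta<1$ | $p^\delta n^{-1/2}$ | $p^{\delta/2}n^{-1/2}\min(n,\lambda^{1/\theta})^{-(1-\theta)/2}$ |
| $\theta>1$ | $p^\delta n^{-1/2}$ | $p^{\delta/2}n^{-1/2}$ |

Our contribution has two parts. In method, we place weights along the curves and choose the resolution from the data, without knowing $\delta$, $\kappa$ or $\theta$ and without a logarithmic loss. In theory, we prove a general oracle inequality, derive (4), and find the minimax rate for every $\theta>0$. That rate equals (4) when $p\lesssim n\kappa$, and so always when $\kappa=p$. In the remaining cases it is attained by the better of our estimator and a weighted principal component step.

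Section 2 describes the estimator and Section 3 gives its rates. Section 4 treats minimax optimality and Section 5 discusses limitations. The proofs are in the Supplementary Material.

**Notation.** For a matrix $B$, we write $\|B\|$, $\|B\|_F$ and $\sigma_r(B)$ for its spectral norm, Frobenius norm and $r$th largest singular value. The Loewner order is $\preceq$. For a vector of curves, $\|\cdot\|$ is the $L_2$ norm. The integers $1,2,4,\dots$ are called dyadic, and $J_m=\{j:m/2<j\le m\}$ and $\ell(d)=\log_2(2d)$. For $r$-dimensional subspaces with projectors $\Pi_1,\Pi_2$, the loss of Guo et al. (2026) is the metric

$$\mathcal D=r^{-1/2}\|(I-\Pi_2)\Pi_1\|_F=(2r)^{-1/2}\|\Pi_1-\Pi_2\|_F .$$

Limits are taken as $n,p\to\infty$, and the law of the data may vary with $n$. The numbers $r$, $\delta$, $\theta$, the maximal lag $k_0$ and a constant $K\ge1$ are fixed. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n,p,d,\kappa,\omega$.

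## 2 Methodology

### 2.1 Model Setup and Estimation Procedure

We take $r$ as known and all processes as centred. Fix an orthonormal basis $\{\phi_j\}$ of $L_2(\mathcal U)$ and write $Y_t^{(j)}=\int Y_t\phi_j$, and likewise $X_t^{(j)}$ and $\varepsilon_t^{(j)}$. At resolution $d$, let $y_t=(Y_t^{(1)},\dots,Y_t^{(d)})\in\mathbb R^{p\times d}$, and define $x_t$ and $e_t$ from $X_t$ and $\varepsilon_t$ in the same way. Let the columns of $U$ be an orthonormal basis of $\mathcal C(A)$. With $f_t=U^\top Ax_t$, we have $y_t=Uf_t+e_t$.

The procedure takes as inputs $k_0$, a dyadic cap $\bar d\le n$ and the number $\omega$. Put $N=\lfloor n/9\rfloor$ and form five separated blocks $\mathcal T_i=\{(2i-2)N+1,\dots,(2i-1)N\}$. Let $\widehat{\rm Cov}_i(\xi_t,\zeta_{t-k})$ be the average of $\xi_t\zeta_{t-k}^\top$ over the $N-k$ pairs inside $\mathcal T_i$.

1. *Pilot.* Let $\widehat\Sigma$ place side by side the matrices $\widehat{\rm Cov}_1(Y_t^{(j)},Y_{t-k}^{(j')})$ for $j,j'\le\bar d$ and $1\le k\le k_0$. Let $\widehat U=(\hat u_1,\dots,\hat u_r)$ hold its $r$ leading left singular vectors. This is the unweighted estimator in Guo et al. (2026), applied to truncated curves.

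2. *Weights.* For each dyadic $d\le\bar d$, put $\tau_d=1+\omega^2nd/p$ and
$$\widehat C_d=\frac1{Np}\sum_{t\in\mathcal T_2}y_t^\top y_t,\qquad \widehat V_d=\frac1N\sum_{t\in\mathcal T_2}y_t^\top\widehat U\widehat U^\top y_t+\tau_d\widehat C_d .$$
For $i=3,4,5$, let $\widehat S_d^{(i)}$ be the $p\times k_0rd^2$ matrix such that, for every $b\in\mathbb R^p$, the row $b^\top\widehat S_d^{(i)}$ lists the entries of
$$\widehat C_d^{-1/2}\,\widehat{\rm Cov}_i\big(y_t^\top b,\;y_{t-k}^\top\hat u_l\big)\,\widehat V_d^{-1/2},\qquad 1\le k\le k_0,\ 1\le l\le r.\tag{5}$$

3. *Instruments.* Let $B_d$ have $r$ orthonormal columns whose span contains the row space of $\widehat U^\top\widehat S_d^{(3)}$.

4. *Resolution.* Let $\hat d$ maximize $(n/p)^{1/2}\sigma_r(\widehat S_d^{(4)}B_d)-\ell(d)$ over dyadic $d\le\bar d$.

5. *Estimate.* Let $\widehat A$ have $r$ orthonormal columns whose span contains the columns of $\widehat S_{\hat d}^{(5)}B_{\hat d}$.

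If $\widehat C_{\bar d}$ is singular, define $\widehat A$ arbitrarily.

### 2.2 Weight Matrices

The following argument motivates (5) and is not used in the proofs. Let $C_d=p^{-1}E(y_t^\top y_t)$. Take $r=1$, suppose that the noise is independent of the past, and let $z_t\in\mathbb R^d$ depend only on the past. The vector $n^{-1}\sum_ty_tz_t$ has mean $UE(f_tz_t)$, and its noise part has mean square at most $(p/n)E(z_t^\top C_dz_t)$. The ratio of the squared mean to this bound is largest for $z_t=C_d^{-1}E(f_t^\top\mid\text{past})$.

Steps 2 and 3 replace this conditional mean by a ridge forecast from the lagged values of $\widehat U^\top y_t$. The forecast has about $d^2$ coefficients, which limits the useful resolution. The ridge $\tau_d$ keeps the bias from serially correlated noise within the order of the sampling error.

The ingredients have precedents. Estimated optimal instruments appear in Newey (1990), and split-sample instruments in Angrist and Krueger (1995). Projection on a pilot is used by Han et al. (2024). Guo et al. (2026) and Qiao et al. (2025) weight the lagged variable across series, whereas both weights in (5) act along the curves.

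## 3 Theoretical Properties

Assume that $C_{\bar d}$ is nonsingular, and write $C_d=T_d^\top T_d$ for the Cholesky factorization. **From now on $y_t,x_t,f_t,e_t$ are multiplied on the right by $T_d^{-1}$**, so that $E(y_t^\top y_t)=pI$. Since $T_d$ is upper triangular, the $j$th column of each matrix does not depend on $d\ge j$. This change multiplies $\widehat S_d^{(3)},\widehat S_d^{(4)},\widehat S_d^{(5)}$ on the right by one orthogonal matrix, so it leaves the estimator unchanged. The symbols $Y_t^{(j)},X_t^{(j)},\varepsilon_t^{(j)}$ and $C_d$ keep their original meaning. The conditions refer to resolution $\bar d$.

**Condition 1.** (i) The process $\{(X_t,\varepsilon_t)\}$ is strictly stationary with finite fourth moments, and $\varepsilon_{t+k}$ is uncorrelated with $X_t$ for $k\ge0$. (ii) For all unit vectors $b,b'\in\mathbb R^p$ and $1\le k\le k_0$,
$$\|{\rm Cov}(e_t^\top b)\|\le K\kappa,\qquad \|{\rm Cov}(e_t^\top b,e_{t-k}^\top b')\|\le K\omega .$$

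The first bound always holds with $\kappa=p$, because $E(e_t^\top e_t)\preceq pI$. White noise has $\omega=0$. Condition 1′ of Guo et al. (2026), which bounds the noise autocovariance kernels, gives $\omega=1$ when $\|C_{\bar d}^{-1}\|$ is bounded. For growing $\bar d$, we require the bound relative to the variance at each frequency.

**Condition 2.** (i) Let $\xi_t,\zeta_t$ be the images of $(x_t,e_t)$ under any two fixed linear maps into $\mathbb R^h$, $h\le\bar d$. For $1\le k\le k_0$, and also for $k=0$ when $h=1$,
$${\rm Var}\Big(\sum_{t=1}^{n'}\xi_t^\top\zeta_{t-k}\Big)\le Kn'\,{\rm tr}\{{\rm Cov}(\xi_t){\rm Cov}(\zeta_t)\},\qquad n'\le n.\tag{6}$$
(ii) The $\beta$-mixing coefficient of $\{y_t\}$ at lag $N$ tends to zero.

**Definition 1.** The model is *stable linear* if two properties hold. First, the coefficients of all $(X_t,\varepsilon_t)$ lie in the closed linear span of countably many independent standardized variables $\eta_i$ with $E\eta_i^4\le K$. Second, for every finite-dimensional linear image $\xi_t$ of $(X_t,\varepsilon_t)$, the stacked vector $(\xi_1,\dots,\xi_n)$ has covariance at most $KI_n\otimes{\rm Cov}(\xi_1)$.

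The second property amounts to a bound on the functional stability measure of Guo and Qiao (2023). By Lemma 1, stable linear models satisfy (6) with a larger constant.

**Condition 3.** Either (a) $\bar d^{\,2}=o(n)$; or (b) the model is stable linear, the $\eta_i$ have sub-Gaussian norm at most $K$, and $\bar d\le c_0n$ for the constant $c_0=c_0(K)$ in Lemma 1.

Let $V_d=E(f_t^\top f_t)+\kappa I$, and define

$$\mathcal I_d=\inf_{a,Q}\sum_{k=1}^{k_0}\sum_{l=1}^r\big\|{\rm Cov}(f_t^\top a,\,y_{t-k}^\top q_l)(V_d+\tau_dI)^{-1/2}\big\|_F^2,\qquad \mathcal K_d={\rm tr}(V_d)\,{\rm tr}\{V_d(V_d+\tau_dI)^{-1}\}.$$

The infimum is over unit vectors $a\in\mathbb R^r$ and matrices $Q=(q_1,\dots,q_r)$ with orthonormal columns and $\sigma_r(U^\top Q)\ge1/2$. Thus $\mathcal I_d$ measures the predictable signal, and $\mathcal K_d/n$ the cost of learning the instruments.

**Theorem 1.** *Let Conditions 1–3 hold. Let $\widehat U$ be any pilot with orthonormal columns computed from $\{y_t:t\in\mathcal T_1\}$ such that $P\{\sigma_r(U^\top\widehat U)\ge1/2\}\to1$. Put*
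$$R_d=\Big\{\frac{p}{n\mathcal I_d}\Big(1+\frac{\mathcal K_d}{n\mathcal I_d}\Big)\Big\}^{1/2}.$$
*For every deterministic dyadic sequence $d\le\bar d$ with $R_d\ell(d)\to0$,*
$$\mathcal D\{\mathcal C(A),\mathcal C(\widehat A)\}=O_P(R_d).$$

Theorem 1 needs neither equal factor strengths nor a decay law. Explicit rates follow from three more conditions.

**Condition 4.** (i) $\|A\|^2\asymp\sigma_r^2(A)\asymp\lambda$, $E\|X_t\|^2=O(1)$ and $E\|\varepsilon_t\|^2=O(p)$. (ii) With $\Sigma_{kjj'}={\rm Cov}(X_t^{(j)},X_{t-k}^{(j')})$, the smallest eigenvalue of $\sum_{k=1}^{k_0}\sum_{j,j'\le d_0}\Sigma_{kjj'}\Sigma_{kjj'}^\top$ is bounded away from zero for a fixed dyadic $d_0\le\bar d$. (iii) $\omega=o(\lambda)$ and $\sum_{k=1}^{k_0}\sum_{j,j'}\|{\rm Cov}(X_t^{(j)},\varepsilon_{t-k}^{(j')})\|_F^2=o(\lambda)$.

For a fixed factor process and large enough $\bar d$, Condition 4 follows from Conditions 2–5 of Guo et al. (2026) and $\omega=o(\lambda)$.

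**Condition 5.** Either (a) $p^\delta n^{-1/2}\to0$; or (b) $\kappa=o(\lambda)$, $p^\delta\log^2n=o(n)$ and $\sum_{j\le\bar d}\|\mathsf E_j\|^2=O_P(n\kappa+p)$, where $\mathsf E_j=(\varepsilon_1^{(j)},\dots,\varepsilon_N^{(j)})$.

Case (a) is the range of (2). Case (b) admits weaker factors. Its last requirement holds for Gaussian stable linear models, by Lemma 2.

**Condition 6.** The processes $\{X_t\}$ and $\{\varepsilon_t\}$ are uncorrelated. Let $x_{tj}$ be the $j$th column of $x_t$. For some $\theta\ge0$, all unit $a\in\mathbb R^r$ and all dyadic $m\le\bar d$,
$${\rm Cov}(x_t^\top a)\preceq K\,{\rm diag}(j^{-\theta}),\qquad \sum_{k=1}^{k_0}\sum_{j,j'\in J_m}\|{\rm Cov}(a^\top x_{tj},x_{t-k,j'})\|^2\ge m^{1-2\theta}/K .$$

For example, let each noise curve have covariance eigenpairs $(j^{-\alpha},\phi_j)$. Let the factor scores be independent AR(1) series, independent of the noise, with variances $j^{-\alpha-\theta}$ and coefficients bounded away from $0$ and $\pm1$. Then Condition 6 holds. Brownian noise with Brownian factor innovations gives $\theta=0$. In general, the autocovariances need not be diagonal or symmetric.

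**Theorem 2.** *Let Conditions 1–5 hold.*

*(i) We have $\mathcal D\{\mathcal C(A),\mathcal C(\widehat A)\}=O_P(v_1+\omega/\lambda)$, where $v_1\asymp p^{\delta/2}n^{-1/2}+(\kappa/p)^{1/2}p^{\delta}n^{-1/2}$.*

*(ii) If Condition 6 also holds, then*
$$\mathcal D\{\mathcal C(A),\mathcal C(\widehat A)\}=O_P\Big\{\min_{1\le d\le\min(d_*,\bar d)}\big(v_d+\omega/\lambda_d\big)\Big\}.$$
*If $\bar d\gtrsim d_*$, in particular if $\bar d\asymp n$, this is the rate (4).*

**Remark 1.** (i) For $\omega\le1$, part (i) is never slower than (2). For $\kappa=1$ and $\omega=0$ it is the vector rate $p^{\delta/2}n^{-1/2}$. The advance over the vector theory is part (ii).

(ii) The gain survives serial correlation. For $\kappa=\omega=1$, $\delta=0$, $p=n$ and $0<\theta<1$, the choice $d\asymp n^{1/(1+\theta)}$ gives the rate $n^{-1/(1+\theta)}$, whereas (2) gives $n^{-1/2}$.

**Remark 2.** Our proofs do not use Theorem 1 of Guo et al. (2026), whose serially correlated case needs a qualification. Their weight matrix uses a random $p\times q$ matrix $Q$, which we scale to have $N(0,1/p)$ entries. Fix $q$ and take $r=k_0=1$, $1/2<\delta<1$ and $n=p^3$. Let the curves be constant, with the factor and all noise series independent Gaussian MA(1) processes of variance $1$ and lag-one covariance $1/4$.

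Their estimator lies in the column space of $\widehat\Sigma^{(1)}Q$, where $\widehat\Sigma^{(1)}$ is the sample lag-one covariance. Since $\|AA^\top Q\|=O_P(p^{1/2-\delta})$,
$$\widehat\Sigma^{(1)}Q=(AA^\top Q+Q)/4+o_P(1)=Q/4+o_P(1).$$
This space is asymptotically orthogonal to $A$, so the error tends to one although (2) tends to zero. Theorem 2(i) covers this example with $\bar d=1$ and constant $\phi_1$.

## 4 Minimax Optimality

Fix $\theta>0$, $K\ge32(r+3)^2$ and a summable positive sequence $(c_j)_{j\ge1}$. Let $\mathcal P$ be the class of models (1) with the following properties.

- The processes $\{X_t\}$ and $\{\varepsilon_t\}$ are independent, Gaussian and $k_0$-dependent, and the model is stable linear.
- $A^\top A=\lambda I$, and $K^{-1}{\rm diag}(c_j)\preceq C_d\preceq K{\rm diag}(c_j)$ for every $d$.
- Conditions 1 and 6 hold at every resolution.

Define
$$R^*=\inf_{d\ge1}\big(v_d+\omega_d/\lambda_d\big),\qquad \omega_d=\begin{cases}\omega,&d\le d_*,\\ \kappa,&d>d_*.\end{cases}$$

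**Theorem 3.** *Suppose that $\omega=o(\lambda)$. Suppose also that either $p^\delta n^{-1/2}\to0$, or $\kappa=o(\lambda)$ and $p^\delta\log^2n=o(n)$.*

*(i) There is an estimator $\widetilde A$, depending on the parameters of $\mathcal P$, whose error is $O_P(R^*)$ uniformly over $\mathcal P$. If $p\lesssim n\kappa$, one may take $\widehat A$ with $\bar d$ the largest dyadic integer not exceeding $c_0n$.*

*(ii) There is $c>0$ such that, for all large $n$,*
$$\inf_{\widetilde A}\sup_{P\in\mathcal P}P\big[\mathcal D\{\mathcal C(A),\mathcal C(\widetilde A)\}\ge cR^*\big]\ge1/8,$$
*where the infimum is over all rank-$r$ estimators based on the complete curves.*

**Remark 3.** (i) Let $\omega=0$. For $\kappa=p$, the rate $p^\delta n^{-1/2}$ is optimal if and only if $\theta>1/2$. For $\kappa=1$ and $\delta<1$, the rate $p^{\delta/2}n^{-1/2}$ is optimal if and only if $\theta>1$.

(ii) Up to frequency $d_*$ the factor dynamics can be learnt, and only the serial part $\omega$ of the noise causes bias. Beyond $d_*$, any further gain in order comes from the contemporaneous covariance, where the whole noise level $\kappa$ causes bias.

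## 5 Discussion

Observing curves changes the optimal rate for the loading space in (1), although that space is finite-dimensional. A related effect is the near-perfect classification of functional data found by Delaigle and Hall (2012).

The improvement uses assumptions beyond those stated for (2). Condition 2 is stronger than the entrywise Condition 6(i) of Guo et al. (2026), although we need none of their pointwise or Lipschitz conditions. The faster rates need Condition 6, and Theorem 3 shows that they are impossible when the factors are much smoother than the noise.

Three questions remain open. The first is adaptation to $r$, to $\omega$ and to the basis. The second is the minimax rate outside the range of Theorem 3, and at $\theta=0$, where we prove only an upper bound. The third is finite-sample performance, since sample splitting costs a constant factor that we have not studied.

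---

# Supplementary Material

Section S.1 proves the theorems, using three lemmas proved in Section S.2.

## S.1 Proofs of main theoretical results

We use the following fact twice. Suppose that $G$ is an invertible $r\times r$ matrix and that the columns of $UG+\Xi$ lie in an $r$-dimensional space $\mathcal S$ with projector $\Pi$. Then $(I-\Pi)UG=-(I-\Pi)\Xi$, so

$$\mathcal D\{\mathcal C(A),\mathcal S\}\le\|\Xi\|_F/\sigma_r(G).\tag{S.1}$$

### S.1.1 Proof of Theorem 1

**Step 1.** We reduce to independent blocks and fixed weights. The joint law of the five blocks differs from the product of its marginals, in total variation, by at most four times the mixing coefficient in Condition 2(ii). We may therefore take the blocks to be independent.

Put $P_d=\sum_l{\rm Cov}(y_t^\top\hat u_l)$, computed with $\widehat U$ held fixed. Condition 1 gives $P_d\preceq rKV_d$. Apply Lemma 1(ii) with $Q=I_p$ and $Q=\widehat U$, and take principal submatrices. With probability tending to one, $\sigma_r(U^\top\widehat U)\ge1/2$ and, for all $d\le\bar d$,

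$$\tfrac12I\preceq\widehat C_d\preceq2I,\qquad \tfrac12(P_d+\tau_dI)\preceq\widehat V_d\preceq2(P_d+\tau_dI).\tag{S.2}$$

We condition on a realization of the first two blocks in this event. No constant below depends on that realization.

**Step 2.** We bound the signal, bias and variance. For $i\ge3$, write $E\widehat S_d^{(i)}=UG_d+D_d$. Here $a^\top G_d$ and $b^\top D_d$ list, respectively, the entries of
$$\widehat C_d^{-1/2}{\rm Cov}(f_t^\top a,y_{t-k}^\top\hat u_l)\widehat V_d^{-1/2}\quad\text{and}\quad\widehat C_d^{-1/2}{\rm Cov}(e_t^\top b,e_{t-k}^\top\hat u_l)\widehat V_d^{-1/2}.$$
This uses that $e_t$ is uncorrelated with $f_{t-k}$. For unit $b$, each matrix of the second kind is $d\times d$ with spectral norm at most $2K\omega\tau_d^{-1/2}$. Together with (S.2) and $P_d\preceq rKV_d$, this gives

$$\sigma_r^2(G_d)\ge\frac{\mathcal I_d}{4rK},\qquad \|D_d\|^2\le\frac{4k_0rK^2\omega^2d}{\tau_d}\lesssim\frac pn.\tag{S.3}$$

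Let $w\in\mathbb R^{k_0rd^2}$ be a fixed unit vector, arranged as $d\times d$ matrices $W_{kl}$. For a coordinate vector $b$, the number $b^\top\widehat S_d^{(i)}w$ is a sum over $(k,l)$ of averages of $\xi_t^\top\zeta_{t-k}$, with
$$\xi_t=\widehat C_d^{-1/2}y_t^\top b,\qquad\zeta_t=W_{kl}\widehat V_d^{-1/2}y_t^\top\hat u_l .$$
Summed over the $p$ coordinate vectors, the matrices ${\rm Cov}(\xi_t)$ give $p\widehat C_d^{-1}\preceq2pI$. Also ${\rm tr}\,{\rm Cov}(\zeta_t)\le2\|W_{kl}\|_F^2$. Hence (6) yields $E\|(\widehat S_d^{(i)}-E\widehat S_d^{(i)})w\|^2\lesssim p/n$. By (S.3), every fixed $B$ with $r$ orthonormal columns then satisfies

$$E\|(\widehat S_d^{(i)}-UG_d)B\|_F^2\lesssim p/n,\quad\text{uniformly in }d\le\bar d.\tag{S.4}$$

Applying (6) to each entry separately gives
$$E\|\widehat U^\top(\widehat S_d^{(3)}-E\widehat S_d^{(3)})\|_F^2\lesssim n^{-1}{\rm tr}(\widehat C_d^{-1}P_d)\,{\rm tr}(\widehat V_d^{-1}P_d)\lesssim\mathcal K_d/n .$$
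The last inequality uses (S.2), $P_d\preceq rKV_d$ and the monotonicity of $P\mapsto{\rm tr}\{P(P+\tau_dI)^{-1}\}$. Therefore

$$E\|\widehat U^\top(\widehat S_d^{(3)}-UG_d)\|^2\lesssim(p+\mathcal K_d)/n.\tag{S.5}$$

**Step 3.** Define $\mu_{d'}=(n/p)^{1/2}\sigma_r(G_{d'}B_{d'})$ for dyadic $d'\le\bar d$. We show that $\mu_d^{-1}=O_P(R_d)$ for the sequence $d$ in the theorem.

Write $G_d=FH^\top$, where $H$ has $r$ orthonormal columns and $F$ is $r\times r$ with $\sigma_r(F)=\sigma_r(G_d)$. Then
$$(\widehat U^\top UF)^{-1}\widehat U^\top\widehat S_d^{(3)}=(H+Z)^\top,\qquad Z^\top=(\widehat U^\top UF)^{-1}\widehat U^\top(\widehat S_d^{(3)}-UG_d).$$
By (S.3)–(S.5) and $p/(n\mathcal I_d)\le R_d^2\to0$,
$$\|Z^\top H\|^2=O_P\{p/(n\mathcal I_d)\}=o_P(1),\qquad \|Z\|^2=O_P\{1+\mathcal K_d/(n\mathcal I_d)\}.$$
The columns of $H+Z$ lie in $\mathcal C(B_d)$, so $I+H^\top Z=(H^\top B_d)B_d^\top(H+Z)$. It follows that
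$$\sigma_r(G_dB_d)\ge\sigma_r(G_d)\,\sigma_r(H^\top B_d)\ge\sigma_r(G_d)\,\frac{1-\|Z^\top H\|}{1+\|Z\|}.$$
With (S.3), this proves the claim.

**Step 4.** We show that $\mu_{\hat d}^{-1}=O_P(R_d)$. Let $\hat\mu_{d'}=(n/p)^{1/2}\sigma_r(\widehat S_{d'}^{(4)}B_{d'})$. Given block 3, Weyl's inequality and (S.4) give $E(\hat\mu_{d'}-\mu_{d'})^2\lesssim1$. Put $M=\max_{d'}\{|\hat\mu_{d'}-\mu_{d'}|-\ell(d')\}_+$. The values $\ell(d')$ are distinct positive integers, so
$$P(M>x)\lesssim\sum_{\ell\ge1}(x+\ell)^{-2}\le1/x .$$
Thus $M=O_P(1)$. By the definition of $\hat d$,
$$\mu_{\hat d}\ge\hat\mu_{\hat d}-\ell(\hat d)-M\ge\hat\mu_d-\ell(d)-M\ge\mu_d-2\ell(d)-2M .$$
Since $R_d\ell(d)\to0$, Step 3 shows that the right side is $\mu_d\{1-o_P(1)\}$.

**Step 5.** Block 5 is independent of $(\hat d,B_{\hat d})$. By (S.4), $\widehat S_{\hat d}^{(5)}B_{\hat d}=UG_{\hat d}B_{\hat d}+\Xi$ with $\|\Xi\|_F=O_P\{(p/n)^{1/2}\}$. Now (S.1) and Step 4 complete the proof. $\square$

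### S.1.2 Proof of Theorem 2

By Lemma 2, the pilot satisfies the requirement of Theorem 1. Conditions 4 and 5 give $v_1+\omega/\lambda\to0$ and $n\rho_1^2\to\infty$, so $d_*$ is well defined for large $n$.

(i) Take $d=d_0$. Condition 4(i) gives ${\rm tr}(C_d)=O(1)$ and $\|T_d^\top(V_d+\tau_dI)T_d\|\lesssim\lambda+\kappa+\tau_d$. Returning to the original coefficients, we obtain
$$\mathcal I_d\gtrsim\frac1{\lambda+\kappa+\tau_d}\inf_{a,Q}\sum_k\sum_{j,j'\le d}\big\|a^\top U^\top A\{\Sigma_{kjj'}A^\top+{\rm Cov}(X_t^{(j)},\varepsilon_{t-k}^{(j')})\}Q\big\|^2 .$$
We have $\sigma_r(A^\top Q)\ge\sigma_r(A)/2$. By Condition 4 and the triangle inequality, the square root of the sum is at least $c\lambda-o(\lambda)$ for some $c>0$. Hence $p/(n\mathcal I_d)\lesssim v_1^2+\omega^2/\lambda^2\to0$. Also $V_d\preceq2pI$, so $\mathcal K_d\le2d_0^2p$. Thus $R_{d_0}\lesssim v_1+\omega/\lambda$, and Theorem 1 applies.

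(ii) Let $d\le\min(d_*,\bar d)$ be dyadic and put $w_j=\kappa+\lambda_j$. Condition 6 gives $V_d\preceq c'\,{\rm diag}(w_j)$ for a constant $c'$. In $\mathcal I_d$, replace $V_d$ by this bound and keep only entries $(j,j')$ in a common $J_m$. Since $\|A^\top Ua\|^2\gtrsim\lambda$ and $\sigma_r^2(A^\top Q)\gtrsim\lambda$,
$$\mathcal I_d\gtrsim\sum_{m\le d\text{ dyadic}}\frac{m\lambda_m^2}{w_m+\tau_d}\gtrsim\Lambda:=\sum_{j\le d}\frac{\lambda_j^2}{w_j+\tau_d}.$$
By monotonicity, $\Lambda\ge L_dw_d/(w_d+\tau_d)$ and $L_dw_d\ge d\lambda_d^2$. As $w_d\ge1$,
$$\frac p{n\Lambda}\le\frac p{nL_d}\Big(1+\frac{\tau_d}{w_d}\Big)\le2v_d^2+\frac{\omega^2}{\lambda_d^2}.$$
Both $w_j$ and $w_j/(w_j+\tau_d)$ are nonincreasing in $j$, and $\rho_d^2/d\ge1/n$. Chebyshev's sum inequality gives
$$\Lambda\ge\rho_d^2\sum_{j\le d}\frac{w_j^2}{w_j+\tau_d}\ge\frac{\rho_d^2}d\Big(\sum_{j\le d}w_j\Big)\Big(\sum_{j\le d}\frac{w_j}{w_j+\tau_d}\Big)\gtrsim\frac{\mathcal K_d}n .$$
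Therefore $R_d\lesssim h_d:=v_d+\omega/\lambda_d$.

It remains to check the logarithmic condition in Theorem 1. We have $v_1\ell(d_*)\to0$. In case (a) of Condition 5, this holds because $d_*\le n\rho_1^2=v_1^{-4}p^{2\delta}/n\le v_1^{-4}$ eventually. In case (b), it holds because $d_*\le n$ and $v_1^2\lesssim p^\delta/n$.

Let $d$ minimize $h_d$ over the dyadic range above. If $h_d\le2v_1$, then $R_d\ell(d)\to0$ and Theorem 1 applies at $d$. Otherwise $h_1\le3h_d/2$, and we apply it at resolution $1$.

Finally, $L_{d'}\ge(d'/d)L_d$ for $d'\le d$, so
$$h_{d'}\le(d/d')^{1/2}h_d.\tag{S.6}$$
This removes the restriction to dyadic $d$ and proves the last assertion. $\square$

### S.1.3 Proof of Theorem 3

**Step 1.** We prove (i). Let $\bar d$ be as in the statement. Every sequence of models in $\mathcal P$ satisfies Conditions 1–6, with a larger $K$, by Lemmas 1 and 2. Here Condition 4(i) follows from $\sup_d{\rm tr}(C_d)=O(1)$ and Condition 6. Condition 4(ii) holds with $d_0=1$. A bound along every such sequence is a uniform bound.

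Choose $d$ with $v_d+\omega_d/\lambda_d\le2R^*$, and note that $R^*\le h_1\to0$. If $d\le d_*$, use $\widehat A$ and Theorem 2(ii).

If $d>d_*$, then $\kappa=o(\lambda_d)$. Round $d$ down to a dyadic integer, which increases $v_d+\kappa/\lambda_d$ by a factor of at most $\sqrt2$. Let $\mathcal C(\widetilde A)$ be an $r$-dimensional space containing the columns of
$$\widetilde M=\frac1N\sum_{t\in\mathcal T_2}\sum_{j\le d}c_j^{-1}Y_t^{(j)}Y_t^{(j)\top}\widehat U=\frac1N\sum_{t\in\mathcal T_2}y_tWy_t^\top\widehat U,$$
where $W=T_d\,{\rm diag}(c_j^{-1})T_d^\top$ has eigenvalues in $[1/K,K]$. For large $n$ the first two blocks are independent. Given the first,
$$E\widetilde M=U\Phi U^\top\widehat U+E(e_tWe_t^\top)\widehat U,\qquad\Phi=E(f_tWf_t^\top).$$

Put $\Lambda'=\sum_{j\le d}\lambda_j$. For a scalar $\xi$ and a vector $\zeta$, we have $\|{\rm Cov}(\xi,\zeta)\|^2\le{\rm Var}(\xi)\|{\rm Cov}(\zeta)\|$. The two bounds in Condition 6 thus imply $\sum_{j\in J_m}{\rm Var}(a^\top x_{tj})\gtrsim m^{1-\theta}$, so $\sigma_r(\Phi)\gtrsim\Lambda'$. Condition 1 gives $\|E(e_tWe_t^\top)\|\lesssim\kappa d$. Lemma 1(i) at lag zero, summed over rows as in (S.4), gives
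$$E\|\widetilde M-E\widetilde M\|_F^2\lesssim(p/n)\,{\rm tr}(V_d)\lesssim p\Lambda'/n .$$
By (S.1) and Lemma 2, the error is $O_P\{\kappa d/\Lambda'+(p/(n\Lambda'))^{1/2}\}=O_P(\kappa/\lambda_d+v_d)$.

Now let $p\lesssim n\kappa$. To show that (4) is $O(R^*)$, it suffices to bound it by a multiple of $\kappa/\lambda_{d_*+1}$. If $\lambda_{d_*+1}\le\kappa$, this is immediate from $h_1\to0$. Otherwise $\rho_{d_*+1}>1/2$, so $d_*+1>n/4$ and
$$v_{d_*}^2\lesssim\frac p{n^2\lambda_{d_*}}\le\frac{p^2}{n^2\lambda_{d_*}^2}\lesssim\frac{\kappa^2}{\lambda_{d_*}^2}.$$
As $\omega\le\kappa$, the bound follows.

**Step 2.** We construct a family of models for (ii). Let $q=\max\{1,\lfloor(p-r)/\kappa\rfloor\}$, so that $q\kappa\asymp p$ and $q\kappa\le p$. Let $\Delta=\epsilon R^*\le1$, with $\epsilon\le1/8$ to be chosen. For $\nu\in\{\pm\Delta q^{-1/2}\}^q$, define vectors in $\mathbb R^{q+1}$ and a matrix by
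$$u_\nu=\frac{(1,\nu^\top)^\top}{(1+\Delta^2)^{1/2}},\qquad u_0=(1,0,\dots,0)^\top,\qquad\Psi_\nu=u_0u_0^\top-u_\nu u_\nu^\top .$$
Then $\|\Psi_\nu\|\le\Delta$ and ${\rm tr}\,\Psi_\nu=0$. The first column of $\lambda^{-1/2}A$ is $u_\nu$, padded with zeros. The other columns are the coordinate vectors $q+2,\dots,q+r$.

All variables are Gaussian, and different frequency bands $J_m$ are independent. In band $J_m$ we stack the $n|J_m|$ coefficients of each series in time order. For a square matrix $O$ of order $|J_m|$, let $\Gamma_O$ be the symmetric block tridiagonal matrix with $n$ zero diagonal blocks and subdiagonal blocks $O/4$. Then $\|\Gamma_O\|\le\|O\|/2$ and $\|\Gamma_O\|_F^2\le n\|O\|_F^2/8$.

Choose an orthogonal matrix $O_m$ for each band. The factors are independent. Their rescaled coefficients $(c_jm^{-\theta})^{-1/2}X_t^{(j)}$ have stacked covariance $I+\Gamma_{O_m}$ for the first factor and $I+\Gamma_I$ for the others.

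The noise is independent of the factors. Outside the first $q+1$ series, the entries of $c_j^{-1/2}\varepsilon_t^{(j)}$ are standard normal and independent of everything else. Put $\alpha_m=\lambda_m/\kappa$. On the first $q+1$ series, the stacked covariance of $(\kappa c_j)^{-1/2}\varepsilon_t^{(j)}$ depends on the type of the band:

| Type | Range | Covariance |
|---|---|---|
| I | $4\Delta\lambda_m>\kappa$ | $I$ |
| II | $\omega<4\Delta\lambda_m\le\kappa$ | $I+\alpha_m\Psi_\nu\otimes I$ |
| III | $4\Delta\lambda_m\le\omega$ | $I+\alpha_m\Psi_\nu\otimes(I+\Gamma_{O_m})$ |

All these factor and noise covariances are block Toeplitz in time, with eigenvalues in $[1/2,3/2]$ for every $n$. They therefore define stationary, 1-dependent, stable linear processes.

Since ${\rm tr}\,\Psi_\nu=0$, the matrix $C_d$ is diagonal. Its $j$th entry, for $j\in J_m$, is $c_j\gamma_m$ with
$$\gamma_m=p^{-1}\{r\lambda_m+\kappa(q+1)+p-q-1\}\in[1,r+3].$$
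The two norms in Condition 1(ii) are at most $5\kappa/4$ and $\omega/16$. The first bound in Condition 6 is immediate, and the sum in the second equals $|J_m|m^{-2\theta}/(16\gamma_m^2)\ge m^{1-2\theta}/K$. Every model in the family thus belongs to $\mathcal P$.

**Step 3.** Give the $O_m$ independent Haar distributions, and let $\mathbb P_\nu$ be the resulting mixture law of the data. It is a product over bands. Write $\mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and let $\mathsf H_m^2$ be this distance between the laws of band $J_m$ under $\nu$ and $\nu'$. Only the first $q+1$ series matter, and we divide their coefficients by $(\kappa c_j)^{1/2}$.

For type III, the covariance of the data given $O_m$ is $I+\alpha_mu_0u_0^\top\otimes(I+\Gamma_{O_m})$. It does not involve $\nu$, so $\mathsf H_m=0$.

For type I, condition on the factor. The two laws are then Gaussian shifts with identity covariance. The Kullback–Leibler divergence is convex and dominates $\mathsf H^2$, and $\rho_m\ge1/5$. Hence
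$$\mathsf H_m^2\le\tfrac12\alpha_mnm\|\nu-\nu'\|^2\lesssim\frac n\kappa\,m\lambda_m\rho_m\|\nu-\nu'\|^2.\tag{S.7}$$

For type II, the covariance given $O_m$ is $\Omega\otimes I+\alpha_mu_\nu u_\nu^\top\otimes\Gamma_{O_m}$, where $\Omega=I+\alpha_mu_0u_0^\top$ does not involve $\nu$. Multiplying the data by $\Omega^{-1/2}$ turns it into $I+sz_\nu z_\nu^\top\otimes\Gamma_{O_m}$. Here $z_\nu$ is the unit vector proportional to $(1,(1+\alpha_m)^{1/2}\nu^\top)^\top$, and
$$s=\rho_m\frac{1+(1+\alpha_m)\Delta^2}{1+\Delta^2}\le\frac54\rho_m$$
is the same for all $\nu$. We have $\|z_\nu-z_{\nu'}\|^2\le(1+\alpha_m)\|\nu-\nu'\|^2$ and $(1+\alpha_m)\rho_m^2=\lambda_m\rho_m/\kappa$. Lemma 3 gives
$$\mathsf H_m^2\lesssim\frac n\kappa\,\min(m,n\rho_m^2)\,\lambda_m\rho_m\|\nu-\nu'\|^2.\tag{S.8}$$

**Step 4.** We sum over the bands. Call $d$ *visible* if $\omega_d/\lambda_d\le R^*/2$. By the definition of $R^*$, a visible $d$ has $v_d\ge R^*/2$, that is, $nL_d\le4p/R^{*2}$.

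Since $4\Delta\le R^*/2$, the index $m$ is visible for every band of type I, and for every band of type II with $m\le d_*$. There are finitely many such bands. If $m_1$ is the largest of their indices, their terms $m\lambda_m\rho_m$ sum to at most $2L_{m_1}$.

If some band of type II has $m>d_*$, then $\omega/\lambda_{d_*}\le\omega/\lambda_m<R^*/2$, so $d_*$ is visible. All such bands satisfy $n\rho_m^2<d_*+1\le2d_*$. Because $\theta>0$,
$$\sum_{m>d_*\text{ dyadic}}n\rho_m^2\,\lambda_m\rho_m\le2d_*\lambda_{d_*}\rho_{d_*}\sum_{m>d_*\text{ dyadic}}(m/d_*)^{-\theta}\lesssim L_{d_*}.$$

Squared Hellinger distance is subadditive over countable products. If $\nu$ and $\nu'$ differ in one coordinate, then $\|\nu-\nu'\|^2=4\Delta^2/q$, and (S.7) and (S.8) give
$$\mathsf H^2(\mathbb P_\nu,\mathbb P_{\nu'})\lesssim\frac{\Delta^2}{q\kappa}\cdot\frac p{R^{*2}}\lesssim\epsilon^2 .$$
Choose $\epsilon$ so small that the total variation distance, which is at most $\mathsf H$, is at most $1/2$.

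**Step 5.** We apply Assouad's lemma (Tsybakov, 2009, Section 2.7). It says that if neighbouring laws on a $q$-cube are within total variation $1/2$, then any estimator $\hat\nu$ has expected Hamming error at least $q/4$ under the uniform prior. The error is at most $q$, so it is at least $q/8$ with probability at least $1/8$.

If $\nu$ and $\nu'$ differ in $h$ coordinates, then $u_\nu^\top u_{\nu'}\ge0$ and their loading spaces satisfy
$$\mathcal D^2=\frac{1-(u_\nu^\top u_{\nu'})^2}r\ge\frac{\|u_\nu-u_{\nu'}\|^2}{2r}\ge\frac{\Delta^2h}{rq}.$$
Given $\widetilde A$, let $\hat\nu$ index the nearest loading space in the family. By the triangle inequality, the error of $\widetilde A$ is at least $\Delta/(32r)^{1/2}$ with probability at least $1/8$ under the prior on $\nu$ and $(O_m)$. The same then holds for at least one model in $\mathcal P$. $\square$

## S.2 Auxiliary lemmas

The first lemma verifies (6) and controls the weight matrices.

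**Lemma 1.** *(i) A stable linear model satisfies (6) for all $k\ge0$ and all $h$, with constant $(K+2)K^2$.*

*(ii) There is $c_0(K)\in(0,1)$ such that the following holds under Conditions 2(i) and 3. For a deterministic matrix $Q$ with $p$ rows, let $\widehat P=N^{-1}\sum_{t\in\mathcal T_2}y_t^\top QQ^\top y_t$ at resolution $\bar d$. Then $\frac12E\widehat P\preceq\widehat P\preceq2E\widehat P$ with probability tending to one, uniformly in $Q$.*

*Proof.* (i) Write the two stacked series as $M_1\eta$ and $M_2\eta$. The sum in (6) is $\eta^\top M\eta$ with $M=M_1^\top M_2$. Its variance is
$$\sum_iM_{ii}^2(E\eta_i^4-1)+\sum_{i<j}(M_{ij}+M_{ji})^2\le(K+2)\|M\|_F^2 .$$
By stability, $\|M\|_F^2={\rm tr}(M_1M_1^\top M_2M_2^\top)\le K^2n'\,{\rm tr}\{{\rm Cov}(\xi_t){\rm Cov}(\zeta_t)\}$. Infinite sums, here and below, are handled by truncating $\eta$.

(ii) Almost surely $\widehat P$ vanishes on the null space of $E\widehat P$. Restrict to the range and change coordinates so that $E\widehat P=I$. It suffices to show that $\|\widehat P-I\|\le1/2$ with probability tending to one.

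In case (a), let $s_{ij}^2$ be the variance of entry $(i,j)$ of $Q^\top y_t$ in the new coordinates, so that $\sum_is_{ij}^2=1$. By (6) and Minkowski's inequality, $\widehat P_{jj'}$ has standard deviation at most $(K/N)^{1/2}\sum_is_{ij}s_{ij'}\le(K/N)^{1/2}$. Hence $E\|\widehat P-I\|_F^2\le K\bar d^{\,2}/N\to0$.

In case (b), fix a unit vector $w$. Then $Nw^\top\widehat Pw=\eta^\top M\eta$, where $M\succeq0$ has trace $N$ and, by stability, norm at most $K$. Thus $\|M\|_F^2\le KN$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for some $c=c(K)>0$,
$$P(|\eta^\top M\eta-{\rm tr}\,M|>x)\le2\exp\{-c\min(x^2/\|M\|_F^2,\;x/\|M\|)\}.$$
So $|w^\top\widehat Pw-1|\le1/4$ except with probability $2e^{-c'N}$. The unit sphere has a $1/4$-net with at most $9^{\bar d}$ points, and $\|\widehat P-I\|$ is at most twice the maximum of $|w^\top\widehat Pw-1|$ over this net. A union bound finishes the proof when $c_0$ is small enough. $\square$

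The second lemma treats the pilot.

**Lemma 2.** *Under Conditions 1, 2(i), 4 and 5, $\sigma_r(U^\top\widehat U)\to1$ in probability. For Gaussian stable linear models, Conditions 1 and 4 imply $\sum_{j\le\bar d}E\|\mathsf E_j\|^2\lesssim n\kappa+p$.*

*Proof.* Let $\Sigma_0$ place the matrices $A\Sigma_{kjj'}A^\top$ side by side. It has column space $\mathcal C(A)$ and $\sigma_r(\Sigma_0)\gtrsim\lambda$. Moreover,
$$\|(I-\widehat U\widehat U^\top)U\|\,\sigma_r(\Sigma_0)\le\sigma_{r+1}(\widehat\Sigma)+\|\widehat\Sigma-\Sigma_0\|\le2\|\widehat\Sigma-\Sigma_0\|.$$
It suffices to show that $\|\widehat\Sigma-\Sigma_0\|=o_P(\lambda)$. We use that the squared norm of a row of blocks is at most the sum of their squared norms. Write $C_{jj}$ for the diagonal entries of $C_{\bar d}$, whose sum is $O(1)$.

In case (a), (6) gives $E\|\widehat\Sigma-E\widehat\Sigma\|_F^2\lesssim(E\|Y_t\|^2)^2/n\lesssim p^2/n=o(\lambda^2)$. The blocks of $E\widehat\Sigma-\Sigma_0$ are
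$$A\,{\rm Cov}(X_t^{(j)},\varepsilon_{t-k}^{(j')})+{\rm Cov}(\varepsilon_t^{(j)},\varepsilon_{t-k}^{(j')}).$$
The second term has norm at most $K\omega(C_{jj}C_{j'j'})^{1/2}$. By Condition 4(iii), the squared norms of the blocks sum to $o(\lambda^2)$.

In case (b), let $\widehat\Sigma_0$ be the analogue of $\widehat\Sigma$ computed from $AX_t$. By (6), $\|\widehat\Sigma_0-\Sigma_0\|=O_P(\lambda n^{-1/2})$. Each block of $\widehat\Sigma-\widehat\Sigma_0$ is a sum of three products, each containing a submatrix of some $\mathsf E_j$. Therefore
$$\|\widehat\Sigma-\widehat\Sigma_0\|^2\lesssim n^{-2}\Big(\sum_j\|\mathsf E_j\|^2\Big)\Big(\sum_j\|\mathsf E_j\|^2+\sum_{t\le N}\|AX_t\|^2\Big)=o_P(\lambda^2),$$
because $n\kappa+p=o(n\lambda)$.

For the last assertion, let $\Omega_j={\rm Cov}(\varepsilon_t^{(j)})$ and let $Z$ be a $p\times N$ standard Gaussian matrix. By stability, $K^{1/2}\Omega_j^{1/2}Z$ is distributed as $\mathsf E_j$ plus an independent centred Gaussian matrix. Jensen's inequality gives $E\|\mathsf E_j\|^2\le KE\|\Omega_j^{1/2}Z\|^2$. Chevet's inequality (Vershynin, 2018, Section 8.7) gives $E\|\Omega_j^{1/2}Z\|\lesssim(N\|\Omega_j\|)^{1/2}+({\rm tr}\,\Omega_j)^{1/2}$. The Gaussian Poincaré inequality bounds the variance of this norm by $\|\Omega_j\|$. Since $\|\Omega_j\|\le K\kappa C_{jj}$ and ${\rm tr}\,\Omega_j\le pC_{jj}$, summing over $j$ proves the claim. $\square$

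The third lemma bounds the information in a band whose dynamics are unknown. Its smoothing step follows the idea of bounding Fisher information by a Stein kernel (Ledoux et al., 2015). Its bound on a posterior mean uses the mutual information argument of Xu and Raginsky (2017).

**Lemma 3.** *Let $O$ be a Haar orthogonal matrix of order $m$, and let $0\le s\le5/4$. For a unit vector $z\in\mathbb R^{q+1}$, let $\mathbb Q_z$ be the mixture over $O$ of the laws $N(0,I+szz^\top\otimes\Gamma_O)$ on $(q+1)\times nm$ matrices. Then*
$$\mathsf H^2(\mathbb Q_z,\mathbb Q_{z'})\lesssim ns^2\min(m,ns^2)\,\|z-z'\|^2 .$$

*Proof.* Let $W\in\mathbb R^{nm}$ have law $N(0,I+s\Gamma_O)$ given $O$, and let $g$ be its marginal density relative to $N(0,I)$. Then $\mathbb Q_z$ has density $g(\mathsf Y^\top z)$ relative to the law of a standard Gaussian matrix $\mathsf Y$.

Move $z$ at unit speed along a great circle, with velocity $\dot z\perp z$. Under the standard Gaussian law, $\mathsf Y^\top\dot z$ is standard normal and independent of $\mathsf Y^\top z$. The derivative of $g^{1/2}(\mathsf Y^\top z)$ therefore has squared $L_2$ norm $\iota/4$, where $\iota=E\|\nabla\log g(W)\|^2$. Integrating along the arc gives $\mathsf H^2\lesssim\iota\|z-z'\|^2$.

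To bound $\iota$, write $W=W'+Z/2$. Here $W'$ has law $N(0,\frac34I+s\Gamma_O)$ given $O$, and $Z$ is standard normal and independent of $(O,W')$. This is possible because $\|s\Gamma_O\|\le5/8$. Put $\bar O=E(O\mid W')$. Since $E(Z\mid W,O)=\frac12(I+s\Gamma_O)^{-1}W$,
$$\nabla\log g(W)=E\{s\Gamma_O(I+s\Gamma_O)^{-1}W\mid W\}=2sE(\Gamma_OZ\mid W)=2sE(\Gamma_{\bar O}Z\mid W).$$
The last equality follows by conditioning first on $(W',Z)$. Jensen's inequality now gives
$$\iota\le4s^2E\|\Gamma_{\bar O}\|_F^2\le\tfrac12ns^2E\|\bar O\|_F^2 .$$
Clearly $\|\bar O\|_F^2\le m$. It remains to prove that $E\|\bar O\|_F^2\le4ns^2$.

A standard Gaussian $m\times m$ matrix has polar decomposition $OS$, with $O$ Haar and independent of $S$, and $ES=\varsigma I$ for a scalar $\varsigma$. We have $E\,{\rm tr}\,S^2=m^2$ and $E\,{\rm tr}\,S^4=m^2(2m+1)\le3m^3$. Hölder's inequality gives $E\,{\rm tr}\,S\ge m^{3/2}/\sqrt3$, so $\varsigma^2\ge m/3$. By Jensen's inequality, every $m\times m$ matrix $B$ satisfies
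$$Ee^{{\rm tr}(B^\top O)}\le Ee^{{\rm tr}(B^\top OS)/\varsigma}\le\exp\{3\|B\|_F^2/(2m)\}.$$
Let $\chi$ be the Kullback–Leibler divergence of the posterior of $O$ given $W'$ from the prior. The variational inequality for this divergence gives ${\rm tr}(B^\top\bar O)\le\chi+3\|B\|_F^2/(2m)$. Taking $B=m\bar O/3$ yields $\|\bar O\|_F^2\le6\chi/m$.

Finally, $E\chi$ is the mutual information between $O$ and $W'$. It is at most the mean divergence of $N(0,\frac34I+s\Gamma_O)$ from $N(0,\frac34I)$. The eigenvalues $x_i$ of $\frac43s\Gamma_O$ lie in $[-5/6,5/6]$, so this divergence is
$$\frac12\sum_i\{x_i-\log(1+x_i)\}\le3\sum_ix_i^2\le\frac23nms^2 .$$
Hence $E\|\bar O\|_F^2\le4ns^2$. $\square$
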